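# Horizon-Free Generalization for Base-Stock Policies without VC Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Ma and Xin proved that base-stock policies with $T$ time-varying levels have expected generalization error $O(\sqrt{1/N})$ on $N$ demand trajectories, whatever the horizon $T$ and however demands are correlated over time. Their proof passes through a fat-shattering dimension, covering numbers and an entropy integral. We give an elementary proof that needs none of these. We symmetrize with random signs conditioned to have a non-positive sum. Under such signs, the periods can be removed from the inventory recursion one at a time at no cost. The argument is self-contained and gives the absolute constant $4$.

## 1. Introduction

A firm that has recorded past demand trajectories can choose an inventory policy by replaying those trajectories and keeping the policy with the lowest average cost. If the policy has a separate base-stock level for every period, then the number of fitted parameters grows with the horizon, and one would expect overfitting to grow with it. The main result of Xie, Ma and Xin (2024) is that it does not. This paper gives a short proof of that result.

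The setting, detailed in Section 3, has the following elements:

- a policy $S$ lists one base-stock level in $[0,H]$ for each period;
- its loss $\ell(S,\mathbf d)$ on a demand sequence $\mathbf d$ is its holding and backlogging cost, averaged over $T$ periods;
- its risk $R(S)$ is its expected loss under an arbitrary distribution of sequences, and its empirical risk $\hat R(S)$ is its average loss on $N$ independent draws;
- the Generalization Error (GE) is $\sup_S\{R(S)-\hat R(S)\}$, and the Estimation Error (EE) is the excess risk of a minimizer of $\hat R$.

### 1.1. Theoretical Results: A Horizon-Free Bound with an Explicit Constant

We prove that, for every horizon and every lead time,
$$
\mathbb E[\mathrm{EE}]\le \mathbb E[\mathrm{GE}]\le \frac{4H}{\sqrt N}.
$$
For demands in $[0,U]$, lead time $L$ and $H=(L+1)U$, this is Corollary 4 of Xie et al. (2024), with their unspecified absolute constant replaced by $4$. The proof invokes no theorem from learning theory.

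Xie et al. derive their corollary from a fat-shattering bound, their Theorem 4. We do not need that bound, but Section 4.2 recovers it with a shorter argument and a better constant. Their results on $(s,S)$ policies are outside the scope of this paper.

### 1.2. Insight behind the Proof

When inventory is measured relative to the current base-stock level, each period acts on the $N$ samples in two ways. It adds a common number to all of them, and this number can be assumed non-negative. It then raises each sample to a floor that depends only on the data.

Ordinary Rademacher complexity cannot increase under the second operation, by the contraction principle. It can increase under the first, because the random signs may have a positive sum. We therefore condition the signs to have a non-positive sum, which makes the first operation free. The signs are now dependent, but contraction survives for maps that only move points upward, and raising to a floor is such a map. The only price is that each sign has a bias of at most $1/\sqrt N$. This bias is paid at the two ends of the recursion and never in between.

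## 2. Literature Review

### 2.1. Comparison with Existing Proofs

Xie et al. (2024) split the loss by period and reduce each term to the inventory level by symmetrization and contraction. They show that the normalized inventory level has fat-shattering dimension $O(1/\gamma)$ at scale $\gamma$. To turn this into a rate, they quote from Mendelson (2003) a bound that rests on two substantial theorems: the dimension-free covering estimate of Mendelson and Vershynin (2003), and the chaining bound of Dudley (1967).

We retain their formula for the inventory position, their splitting by period, and their use of the Lipschitz property of the cost. The induction in Theorem 1 below replaces the dimension bound, both quoted theorems and the evaluation of the entropy integral.

We know of no other proof of the full statement. Qin, Simchi-Levi and Zhu (2026) use it as an input and prove a matching lower bound. Han, Fan, Zhang and Zhou (2026) obtain the corresponding regret rate by tracking errors through a dynamic program. Their argument also handles censored data, but it assumes independent demands and zero lead time, and it loses logarithmic factors. Table 1 compares the arguments.

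**Table 1. Proofs of horizon-free rates for non-stationary base-stock policies**

| Source | Demands | Guarantee | Tools |
|---|---|---|---|
| Xie et al. (2024) | Arbitrary | GE and EE at most $CH/\sqrt N$ | Symmetrization, contraction, fat-shattering, covering numbers, chaining |
| Han et al. (2026) | Independent | Regret of the same order, up to logarithms | Cost decomposition for the dynamic program |
| This paper | Arbitrary | GE and EE at most $4H/\sqrt N$ | Symmetrization and contraction, both proved here |

### 2.2. Further Related Work

**Symmetrization and contraction:** Proposition 1 is the classical ghost-sample argument, which goes back to Vapnik and Chervonenkis (1971). Proposition 2 is a variant of the contraction principle of Ledoux and Talagrand (1991, Theorem 4.12). One of the two cases in its proof is the usual two-point computation of Meir and Zhang (2003); see also Shalev-Shwartz and Ben-David (2014, Lemma 26.9). Signs conditioned to sum to exactly zero have been studied before, for example by Tolstikhin, Zhivotovskiy and Blanchard (2015). Proposition 2 fails for those signs (Appendix A). We have not seen the one-sided conditioning used elsewhere.

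**Peeling:** Removing layers by repeated contraction is a standard technique for neural networks (Bartlett and Mendelson 2002; Neyshabur, Tomioka and Srebro 2015; Golowich, Rakhlin and Shamir 2018). Our induction follows this pattern, with periods as layers and changes in the base-stock level as bias terms.

## 3. Model and Preliminaries

We use the backlogging model of Xie et al. (2024), with lead time $L\in\mathbb Z_{\ge0}$ and $T+L$ periods. As in their theorem, there is no fixed ordering cost. The demand sequence $\mathbf d=(d^1,\dots,d^{T+L})$ has an arbitrary distribution $\mathcal D$ on $[0,\infty)^{T+L}$ with finite means. Write $d[r,t]\triangleq d^r+\dots+d^t$, which is $0$ if $r>t$. For a given $H>0$, the policy class is $\Pi\triangleq[0,H]^{T+L}$.

The system starts with inventory $x^1\le0$ and no outstanding orders. Let $I^t$ be the inventory position (net stock plus outstanding orders) before ordering in period $t$. Policy $S\in\Pi$ raises it to $p^t\triangleq\max\{I^t,S^t\}$, and then $I^{t+1}=p^t-d^t$. Since $p^1=S^1$, induction gives
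$$
p^t(S,\mathbf d)=\max_{1\le r\le t}\big\{S^r-d[r,t-1]\big\}\in[0,H]. \tag{1}
$$
By period $t+L$, exactly the orders placed up to period $t$ have arrived. Net stock just before that period's demand is therefore $y^{t+L}=p^t-d[t,t+L-1]$.

For holding and backlogging costs $h,b\in[0,1]$, the function $c(x)\triangleq h[x]^++b[-x]^+$ is 1-Lipschitz. The loss is the average cost over periods $L+1,\dots,T+L$:
$$
\ell(S,\mathbf d)\triangleq\frac1T\sum_{t=1}^{T}c\big(p^t(S,\mathbf d)-d[t,t+L]\big). \tag{2}
$$

### 3.1. Estimation Error

Let $\mathbf d_1,\dots,\mathbf d_N$ be IID draws from $\mathcal D$. Put $R(S)\triangleq\mathbb E\,\ell(S,\mathbf d)$ and $\hat R(S)\triangleq\frac1N\sum_i\ell(S,\mathbf d_i)$, with respective minimizers $S^*$ and $\hat S$ over $\Pi$. The loss is Lipschitz in $S$, uniformly in $\mathbf d$, and $\Pi$ is compact. Hence the minimizers exist and all suprema below are measurable. Define
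$$
\mathrm{EE}\triangleq R(\hat S)-R(S^*),\qquad \mathrm{GE}\triangleq\sup_{S\in\Pi}\{R(S)-\hat R(S)\}.
$$
Because $R(S^*)=\mathbb E[\hat R(S^*)]\ge\mathbb E[\hat R(\hat S)]$, we have $\mathbb E[\mathrm{EE}]\le\mathbb E[\mathrm{GE}]$. It remains to bound the latter.

### 3.2. Rademacher Complexity with Conditioned Signs

For $\sigma,v\in\mathbb R^N$, write $\langle\sigma,v\rangle\triangleq\frac1N\sum_i\sigma_iv_i$. Let $\mathbf 1$ be the all-ones vector.

**Definition 1.** Let $\sigma$ be independent of the data and uniformly distributed on
$$
\Sigma\triangleq\big\{\sigma\in\{-1,+1\}^N:\ \sigma_1+\dots+\sigma_N\le0\big\}.
$$
For a bounded family of vectors $v(S)\in\mathbb R^N$ indexed by a nonempty set of policies, define
$$
\mathfrak R^-[v]\triangleq\mathbb E_\sigma\sup_S\,\langle\sigma,v(S)\rangle .
$$

Since $\langle\sigma,\mathbf 1\rangle\le0$ always, a common upward shift costs nothing, even when its size depends on the policy:
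$$
\mathfrak R^-[v+a\mathbf 1]\le\mathfrak R^-[v]\qquad\text{for every bounded } a=a(S)\ge0. \tag{3}
$$
A downward shift by the constant $H$ costs little:
$$
\mathfrak R^-[v-H\mathbf 1]=\mathfrak R^-[v]-H\,\mathbb E\langle\sigma,\mathbf 1\rangle\le\mathfrak R^-[v]+\frac H{\sqrt N}. \tag{4}
$$
To see the inequality, let $M$ be a sum of $N$ independent uniform signs. By symmetry,
$$
\mathbb E[-M\mid M\le0]=\frac{\mathbb E|M|}{2\,\mathbb P(M\le0)}\le\mathbb E|M|\le\sqrt{\mathbb E M^2}=\sqrt N.
$$

The usual symmetrization argument works for any distribution of the signs, and gives the following.

**Proposition 1 (Symmetrization; proved in Appendix B.1).** *Let $f(S,\mathbf d)$ be bounded and continuous, and put $\mathbf f(S)\triangleq(f(S,\mathbf d_i))_{i=1}^N$. Then*
$$
\mathbb E\sup_{S\in\Pi}\Big\{\mathbb E f(S,\mathbf d)-\frac1N\sum_{i=1}^Nf(S,\mathbf d_i)\Big\}\le\mathbb E\big[\mathfrak R^-[\mathbf f]+\mathfrak R^-[-\mathbf f]\big].
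$$

Contraction needs one hypothesis more than usual.

**Proposition 2 (Upward contraction).** *Let $\phi_1,\dots,\phi_N:\mathbb R\to\mathbb R$ be 1-Lipschitz, with $\phi_i(u)\ge u$ for all $u$. Then every bounded family $v$ satisfies*
$$
\mathfrak R^-\big[(\phi_i(v_i))_{i=1}^N\big]\le\mathfrak R^-[v].
$$

**Proof.** The maps can be applied one coordinate at a time, so assume that all of them except $\phi_1$ are the identity. Condition on $\sigma_2,\dots,\sigma_N$ and put $A(S)\triangleq\sum_{i\ge2}\sigma_iv_i(S)$. It suffices to show that
$$
\mathbb E_{\sigma_1}\sup_S\{A(S)+\sigma_1\phi_1(v_1(S))\}\le\mathbb E_{\sigma_1}\sup_S\{A(S)+\sigma_1v_1(S)\}.
$$
Lowering a sign never leaves $\Sigma$. Hence, conditionally, $\sigma_1$ is either equal to $-1$ or uniform on $\{-1,+1\}$.

In the first case, the inequality follows from $\phi_1(u)\ge u$. In the second case, twice the left side equals
$$
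\sup_{S,S'}\big\{A(S)+A(S')+\phi_1(v_1(S))-\phi_1(v_1(S'))\big\}\le\sup_{S,S'}\big\{A(S)+A(S')+|v_1(S)-v_1(S')|\big\}.
$$
The absolute value can be dropped, because $S$ and $S'$ may be exchanged. What remains is twice the right side. $\square$

## 4. Theoretical Results

Section 4.1 bounds the complexity of the inventory position and deduces the main result. Section 4.2 is independent of it and treats the fat-shattering dimension.

### 4.1. The Class of Non-Stationary Base-Stock Policies

**Theorem 1.** *Fix a period $t\le T$ and non-negative demand sequences $\mathbf d_1,\dots,\mathbf d_N$. For $S\in\Pi$, put $\mathbf p^t(S)\triangleq(p^t(S,\mathbf d_i))_{i=1}^N$. Then $\mathfrak R^-[\mathbf p^t]\le H/\sqrt N$.*

**Proof.** Replacing every $S^r$, $r\le t$, by $\max_{r\le r'\le t}S^{r'}$ does not change (1), because $S^{r'}-d[r,t-1]\le S^{r'}-d[r',t-1]$ for $r\le r'$. We may therefore take all suprema over policies with
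$$
S^0\triangleq H\ge S^1\ge\dots\ge S^t\ge0 .
$$
Build the maximum in (1) one term at a time, by defining vectors $z^k=z^k(S)$ through
$$
z^0\triangleq0,\qquad z_i^k\triangleq\max\big\{z_i^{k-1},\,S^k-d_i[k,t-1]\big\}\quad(1\le k\le t).
$$
Then $z^t=\mathbf p^t$, since $p^t\ge0$. Moreover, $z_i^k-S^k$ is the image of $z_i^{k-1}-S^k$ under the map $u\mapsto\max\{u,-d_i[k,t-1]\}$. This map does not depend on the policy and satisfies the hypotheses of Proposition 2. Applying that proposition, and then (3) with $a=S^{k-1}-S^k$, we get
$$
\mathfrak R^-[z^k-S^k\mathbf 1]\le\mathfrak R^-[z^{k-1}-S^k\mathbf 1]\le\mathfrak R^-[z^{k-1}-S^{k-1}\mathbf 1]. \tag{5}
$$
Now use (3) with $a=S^t$, then (5) for $k=t,\dots,1$, and finally (4):
$$
\mathfrak R^-[\mathbf p^t]\le\mathfrak R^-[z^t-S^t\mathbf 1]\le\mathfrak R^-[z^0-S^0\mathbf 1]=\mathfrak R^-[-H\mathbf 1]\le\frac H{\sqrt N}.\qquad\square
$$

The horizon disappears because (5) has no error term. One more application of Proposition 2 passes from inventory positions to costs.

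**Corollary 1 (Main result).** *For all $h,b\in[0,1]$, $L\in\mathbb Z_{\ge0}$, $T,N\in\mathbb Z_{>0}$, $H>0$, and every distribution $\mathcal D$ as in Section 3,*
$$
\mathbb E[\mathrm{EE}]\le\mathbb E[\mathrm{GE}]\le\frac{4H}{\sqrt N}.
$$
*In particular, for demands in $[0,U]$ and $H=(L+1)U$, both errors are at most $4(L+1)U/\sqrt N$.*

**Proof.** Define
$$
f^t(S,\mathbf d)\triangleq c\big(p^t(S,\mathbf d)-d[t,t+L]\big)-c\big(H-d[t,t+L]\big).
$$
Since $c$ is 1-Lipschitz and $p^t\le H$, we have $|f^t|\le H-p^t$, that is, $H\pm f^t\ge p^t$. Fix the samples and either choice of sign. The map
$$
\phi_i(u)\triangleq\max\Big\{u,\ H\pm\big(c(u-d_i[t,t+L])-c(H-d_i[t,t+L])\big)\Big\}
$$
satisfies the hypotheses of Proposition 2 and sends $p^t(S,\mathbf d_i)$ to $H\pm f^t(S,\mathbf d_i)$. By (4), Proposition 2 and Theorem 1,
$$
\mathfrak R^-[\pm\mathbf f^t]\le\mathfrak R^-[H\mathbf 1\pm\mathbf f^t]+\frac H{\sqrt N}\le\mathfrak R^-[\mathbf p^t]+\frac H{\sqrt N}\le\frac{2H}{\sqrt N}.
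$$
By (2), $\ell$ differs from $\frac1T\sum_tf^t$ by an integrable function of $\mathbf d$ alone, whose contribution to the GE has mean zero. Hence, by Proposition 1,
$$
\mathbb E[\mathrm{GE}]\le\frac1T\sum_{t=1}^T\mathbb E\sup_{S\in\Pi}\Big\{\mathbb Ef^t(S,\mathbf d)-\frac1N\sum_{i=1}^Nf^t(S,\mathbf d_i)\Big\}\le\frac{4H}{\sqrt N}.\qquad\square
$$

**Remark 1.** The proof uses only that $c$ is 1-Lipschitz, so the cost may be non-convex and may change from period to period. Replacing $c$ by $-c$ gives the same bound for $\mathbb E\sup_S\{\hat R(S)-R(S)\}$.

**Remark 2.** Stationary base-stock policies form a subclass of $\Pi$. For them, Corollary 1 also holds with an arbitrary fixed ordering cost. Their first order does not depend on demand, so its fixed cost cancels in $R-\hat R$. Each later order equals the preceding demand, so its fixed cost does not depend on the policy and contributes mean zero. This recovers Corollary 1 of Xie et al. (2024).

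### 4.2. The Fat-Shattering Dimension of Inventory Levels

Fix $t\le T$ and $\gamma>0$. Non-negative demand sequences $\mathbf d_1,\dots,\mathbf d_m$ are *$\gamma$-shattered* by the normalized inventory level if there are numbers $\tau_1,\dots,\tau_m$ with the following property. For every $A\subseteq\{1,\dots,m\}$, some $S\in\Pi$ satisfies
$$
y^{t+L}(S,\mathbf d_i)/H>\tau_i+\gamma\quad(i\in A),\qquad y^{t+L}(S,\mathbf d_i)/H\le\tau_i-\gamma\quad(i\notin A).
$$
Theorem 4 of Xie et al. (2024) states that $m\le2/\gamma+1$ when $H=(L+1)U$ and $\gamma\le1$.

**Theorem 2 (Proved in Appendix B.2).** *If $m$ sequences are $\gamma$-shattered, then $m\le1/(2\gamma)+1$.*

The proof begins as theirs does, with one policy that singles out each sequence and the period that determines its inventory. They go on to control cumulative demands by induction. We compare the base-stock levels in those periods instead, which finishes the argument at once.

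## Appendix A. An Instructive Construction

Signs conditioned to sum to exactly zero would make all common shifts free, but they violate Proposition 2. Take $N=2$, the family $\{(0,0),(1,1)\}$, and the maps $\phi_1(u)=u$ and $\phi_2(u)=\max\{u,1\}$. The image is $\{(0,1),(1,1)\}$.

For $\sigma=(+1,-1)$ and $\sigma=(-1,+1)$, the suprema of $\langle\sigma,v\rangle$ are $0$ and $0$ before the maps are applied, and $0$ and $1/2$ afterwards. Their average therefore increases. The set $\Sigma$ also contains $(-1,-1)$, for which the supremum falls from $0$ to $-1/2$. This restores the inequality.

## Appendix B. Missing Proofs

### B.1. Proof of Proposition 1

Let $\mathbf d_1',\dots,\mathbf d_N'$ be an independent copy of the sample, and put $\mathbf f'(S)\triangleq(f(S,\mathbf d_i'))_{i=1}^N$. Moving the expectation over this copy outside the supremum shows that the left side is at most $\mathbb E\sup_S\langle\mathbf 1,\mathbf f'(S)-\mathbf f(S)\rangle$.

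For any fixed sign vector $\sigma$, exchanging $\mathbf d_i$ with $\mathbf d_i'$ wherever $\sigma_i=-1$ preserves the joint distribution of the two samples. Hence
$$
\mathbb E\sup_S\langle\mathbf 1,\mathbf f'-\mathbf f\rangle=\mathbb E\sup_S\langle\sigma,\mathbf f'-\mathbf f\rangle\le\mathbb E\sup_S\langle\sigma,\mathbf f\rangle+\mathbb E\sup_S\langle\sigma,-\mathbf f\rangle,
$$
where we used that $\mathbf f'$ and $\mathbf f$ have the same distribution. Averaging over $\sigma\in\Sigma$ gives the claim. $\square$

### B.2. Proof of Theorem 2

Rescale so that $H=1$. By (1),
$$
y^{t+L}(S,\mathbf d_i)=\max_{1\le r\le t}\{S^r-D_i^r\},\qquad D_i^r\triangleq d_i[r,t+L-1],
$$
and $D_i^r$ is non-increasing in $r$.

For each $i$, take a policy that realizes $A=\{i\}$. Let $r_i$ attain the maximum for this policy on $\mathbf d_i$, and let $s_i\in[0,1]$ be the policy's level in period $r_i$. For $j\ne i$,
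$$
s_i-D_i^{r_i}>\tau_i+\gamma\qquad\text{and}\qquad s_j-D_i^{r_j}\le\tau_i-\gamma .
$$
If $r_i\le r_j$, subtracting gives $s_i-s_j>2\gamma+D_i^{r_i}-D_i^{r_j}\ge2\gamma$. Every pair of indices can be ordered in this way. Thus $s_1,\dots,s_m$ are points of $[0,1]$ at pairwise distances greater than $2\gamma$, and so $2\gamma(m-1)\le1$. $\square$
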